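# A Data-Processing Proof of the Quantum Illumination Advantage for Classifying a Library of Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum illumination (QI) probes a scene with light that is entangled with a stored idler. Cox, Zhuang, Shapiro and Guha found by operator perturbation theory that, in a limit of weak signal, high loss and bright background, a two-mode squeezed vacuum probe has four times the Chernoff exponent of coherent-state illumination (CI) for classifying a finite library of known targets. We give a short proof in their model. The received light can be prepared from a classical Gaussian vector, and heterodyne detection recovers that vector up to one photon of noise per mode. Data processing therefore traps each exponent between two elementary Gaussian integrals, which agree when the background is bright. We obtain both exponents and the factor of four whenever the signal brightness $N_S\to0$, the background brightness $N_B\to\infty$, and the largest round-trip transmissivity is $o(N_S/N_B)$. The earlier assumption $N_S=O(e^{-N_B})$ is not needed, and the relative errors are uniform in the targets and the number of modes.

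## I. Introduction

In 2008, Tan et al. [1] showed that a Gaussian entangled probe improves the error exponent for detecting a weak reflector by a factor of four, when the signal is dim and the background is bright. A receiver attaining this gain was proposed in 2017 [2]. Shi, Zhang and Zhuang [3] later observed that heterodyning the return leaves the idler in a displaced thermal state. They used this to obtain the same gain for patterns of thermal-loss channels, and the method was extended to transmitter networks in [4]. In these works the received background does not depend on the target. A target may also cast a thermal shadow, and Volkoff [5] showed that the gain for target detection then depends on the order of the limits.

Cox, Zhuang, Shapiro and Guha [6] treated an arbitrary library of targets, each returning light in its own spatial mode and casting its own shadow. They expand the multimode $P$-functions about a thermal state, insert the resulting operators into a perturbative Chernoff formula [7], and evaluate a Fréchet derivative in the Fock basis. That formula is proved in [7] for finite-dimensional or truncated states, whereas the thermal state here is infinite-dimensional and varies along the limit.

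We prove the result of [6] without expanding any operator. Replacing the return modes by their $P$-function amplitudes can only help the receiver, and replacing them by heterodyne outcomes can only hurt. The two replacements differ only by the substitution $N_B\to N_B+1$, so one calculation gives matching upper and lower bounds. At most one quantum mode, the idler, remains in that calculation. The only nonelementary tool is the data-processing inequality.

Several ingredients are borrowed. The $P$-representation of the received state is used in [6], and conditioning the idler on a heterodyne outcome is the idea of [3]. Bounding a quantum quantity by its $P$- and $Q$-function versions goes back to Berezin and Lieb [8], [9], and Takeoka and Wilde [10] used data processing in both directions for noise discrimination. Our contribution is to see that this sandwich, applied to the return modes alone, is tight for the library problem.

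## II. Problem Setup

We use the model of [6]. The library is finite and has at least two targets. Target $i$ has round-trip transmissivity $\kappa_i$ and returns light in a mode whose coefficients in the receiver's $n$ sorted modes form a unit vector $C_i\in\mathbb C^n$. Put

$$v_i=\sqrt{\kappa_i}\,C_i,\qquad \kappa=\max_i\kappa_i .$$

We assume that the $v_i$ are distinct, since otherwise both exponents vanish. The column vector of annihilation operators of the return modes is

$$\hat a=v_i\,\hat a_S+(I-v_iv_i^\dagger)^{1/2}\,\hat a_B, \tag{1}$$

where the $n$ background modes $\hat a_B$ are independent and thermal, with $N_B$ mean photons each. In CI the signal $\hat a_S$ is in the coherent state $|\sqrt{N_S}\rangle$. In QI it is one half of a two-mode squeezed vacuum with $N_S>0$ mean photons per mode, and the receiver holds the other half $\hat a_I$.

For $0<s<1$ define

$$\chi_s(\rho_1,\rho_2)=-\ln\operatorname{Tr}\rho_1^s\rho_2^{1-s}. \tag{2}$$

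The Chernoff exponent of the received states $\rho_i$ is

$$\xi=\min_{i\ne j}\xi^{ij},\qquad \xi^{ij}=\sup_{0<s<1}\chi_s(\rho_i,\rho_j).$$

We add the subscript $C$ for CI and $Q$ for QI. For fixed positive priors, $\xi$ is the decay rate of the minimum error probability in the number of independent copies. This is due to Li [11] in finite dimensions and to Cheng and Liu [12] for separable Hilbert spaces, and we need it only to interpret $\xi$.

We also use states with a classical part $z\in\mathbb C^n$. These are operator-valued densities $\rho(z)$, and the trace in (2) then includes integration over $z$. The data-processing inequality states that

$$0\le\chi_s(\Phi\rho_1,\Phi\rho_2)\le\chi_s(\rho_1,\rho_2) \tag{3}$$

for every channel $\Phi$, that is, the predual of a normal unital completely positive map between von Neumann algebras [13, Theorem 4.1(iv), with $f(x)=-x^s$]. This covers measurements and state preparations.

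## III. State of the Received Light

Write $\mathcal{CN}(\mu,A)$ for the circular complex Gaussian law with mean $\mu$ and covariance $A$. The received states are Gaussian, so they are determined by their first and second normally ordered moments. For a mixture of coherent states, these are the ordinary moments of the random amplitudes. Reading them off from (1) gives, for CI,

$$\rho_i=\mathbb E\,|Z\rangle\langle Z|,\qquad Z\sim\mathcal{CN}\big(\sqrt{N_S}\,v_i,\;N_B(I-v_iv_i^\dagger)\big). \tag{4}$$

For QI we have $\langle\hat a\,\hat a_I\rangle=cv_i$ with $c=\sqrt{N_S(N_S+1)}$, and

$$\begin{gathered}\rho_i=\mathbb E\,|Z\rangle\langle Z|\otimes|Y\rangle\langle Y|,\\ \begin{pmatrix}Z\\ Y^*\end{pmatrix}\sim\mathcal{CN}\left(0,\begin{pmatrix}N_BI-(N_B-N_S)v_iv_i^\dagger& cv_i\\ cv_i^\dagger&N_S\end{pmatrix}\right).\end{gathered} \tag{5}$$

The upper block in (5) is positive definite, and its Schur complement is a positive multiple of $(1-\kappa_i)N_B-\kappa_i$. So (5) is valid for $\kappa<N_B/(N_B+1)$, which holds eventually in our limit. These are the states in Eqs. (5)–(8) of [6], written for complex $C_i$.

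Let $G\sim\mathcal{CN}(0,I)$ be independent of $Z$ and $Y$. For $\tau\in\{0,1\}$, let $\sigma_i^\tau$ be the state obtained by replacing the coherent state $|Z\rangle$ in (4) or (5) with the classical vector $Z+\tau G$. The idler, if present, stays quantum.

Preparing $|Z\rangle$ from $Z$ maps $\sigma_i^0$ to $\rho_i$. Heterodyning $|Z\rangle$ gives the outcome $Z+G$, so it maps $\rho_i$ to $\sigma_i^1$. Neither channel depends on $i$. Hence, by (3), any two targets, labelled 1 and 2, satisfy

$$\chi_s(\sigma_1^1,\sigma_2^1)\le\chi_s(\rho_1,\rho_2)\le\chi_s(\sigma_1^0,\sigma_2^0). \tag{6}$$

It remains to evaluate $\sup_s\chi_s(\sigma_1^\tau,\sigma_2^\tau)$ and to see that its leading order does not depend on $\tau$.

## IV. Gaussian Evaluation of the Chernoff Exponents

We work in the limit

$$N_S\to0,\qquad N_B\to\infty,\qquad\kappa\to0, \tag{7}$$

for now with no relation among the three rates. We write $x\simeq y$ for $x=(1+o(1))y$, and $A\simeq aI$ if all eigenvalues of the Hermitian matrix $A$ are $\simeq a$. Every $o(\cdot)$ and $O(\cdot)$ estimate below is uniform in $s$, $\tau$, $n$ and the targets.

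Fix two targets and set

$$d=\|v_1-v_2\|,\qquad\Delta=\|v_1v_1^\dagger-v_2v_2^\dagger\|_F,$$

where $\|\cdot\|_F$ is the Frobenius norm. We have $\|v_iv_i^\dagger\|_F=\kappa_i$ and $v_1v_1^\dagger-v_2v_2^\dagger=v_1(v_1-v_2)^\dagger+(v_1-v_2)v_2^\dagger$. The triangle inequality therefore gives

$$|\kappa_1-\kappa_2|\le\Delta\le2\sqrt\kappa\,d. \tag{8}$$

### A. Coherent-state illumination

Let $p_i$ be the density of $\mathcal{CN}(\mu_i,A_i)$, and let $A(s)=(1-s)A_1+sA_2$. Completing the square gives the standard formula

$$\chi_s(p_1,p_2)=f_s(A_1,A_2)+s(1-s)(\mu_1-\mu_2)^\dagger A(s)^{-1}(\mu_1-\mu_2), \tag{9}$$

where

$$f_s(A_1,A_2)=\ln\det A(s)-(1-s)\ln\det A_1-s\ln\det A_2 .$$

The function $f_s$ vanishes at $s=0$ and $s=1$, and

$$-\partial_s^2f_s=\|A(s)^{-1/2}(A_1-A_2)A(s)^{-1/2}\|_F^2 .$$

If $A_1,A_2\simeq aI$, the right side is $\simeq\|A_1-A_2\|_F^2/a^2$ on all of $[0,1]$. Integrating twice gives

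$$f_s(A_1,A_2)\simeq\frac{s(1-s)}2\,\frac{\|A_1-A_2\|_F^2}{a^2}. \tag{10}$$

For CI, $\sigma_i^\tau$ is the classical Gaussian with $\mu_i=\sqrt{N_S}\,v_i$ and $A_i=(N_B+\tau)I-N_Bv_iv_i^\dagger\simeq N_BI$. By (9) and (10),

$$\chi_s(\sigma_1^\tau,\sigma_2^\tau)\simeq s(1-s)\left(\frac{\Delta^2}2+\frac{N_Sd^2}{N_B}\right)$$

for both values of $\tau$. Maximizing over $s$ and using (6), we obtain

$$\xi_C^{12}\simeq\frac{\Delta^2}8+\frac{N_Sd^2}{4N_B}. \tag{11}$$

### B. Quantum illumination

We need the single-mode quantum analogue of (9). It is a special case of the formulas in [14], [15], and we derive it directly. Let $\theta(\alpha,\nu)$ be the mixture of coherent states with amplitude law $\mathcal{CN}(\alpha,\nu)$. This is the thermal state $(1-q)q^{\hat a_I^\dagger\hat a_I}$, with $q=\nu/(1+\nu)$, displaced by $\alpha$.

Raising this state to the power $s$ replaces $q$ by $q^s$, up to a factor independent of $\alpha$. Thus $\theta(\alpha_1,\nu_1)^s$ and $\theta(\alpha_2,\nu_2)^{1-s}$ are such multiples of $\theta(\alpha_1,\nu_1')$ and $\theta(\alpha_2,\nu_2')$, where

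$$\nu_1'=\frac{q_1^s}{1-q_1^s},\qquad \nu_2'=\frac{q_2^{1-s}}{1-q_2^{1-s}}.$$

Averaging $|\langle x|y\rangle|^2=e^{-|x-y|^2}$ over the two amplitude laws gives

$$\operatorname{Tr}\theta(\alpha_1,\nu_1')\theta(\alpha_2,\nu_2')=g_se^{-g_s|\alpha_1-\alpha_2|^2},\qquad g_s=\frac1{1+\nu_1'+\nu_2'}.$$

Therefore

$$\chi_s\big(\theta(\alpha_1,\nu_1),\theta(\alpha_2,\nu_2)\big)=h_s+g_s|\alpha_1-\alpha_2|^2, \tag{12}$$

where $h_s$ is the value at $\alpha_1=\alpha_2=0$. The undisplaced states are prepared from the laws $\mathcal{CN}(0,\nu_i)$, so (3) and (9) bound $h_s$. We record that

$$0\le h_s\le f_s(\nu_1,\nu_2),\qquad 0<g_s\le1,\qquad g_{1/2}\to1\ \text{ as }\nu_1,\nu_2\to0. \tag{13}$$

Now consider (5). The vector $Z+\tau G$ has the density $p_i$ of $\mathcal{CN}(0,A_i)$, where

$$A_i=(N_B+\tau)I-(N_B-N_S)v_iv_i^\dagger .$$

Moreover $A_iv_i=\lambda_iv_i$ with $\lambda_i=N_B+\tau-(N_B-N_S)\kappa_i$. Gaussian conditioning of $Y$ on $Z+\tau G=z$ then gives

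$$\sigma_i^\tau(z)=p_i(z)\,\theta(z^\dagger u_i,\nu_i),\qquad u_i=\frac{cv_i}{\lambda_i},\qquad\nu_i=N_S-\frac{c^2\kappa_i}{\lambda_i}.$$

Put $u=u_1-u_2$. By (12),

$$e^{-\chi_s(\sigma_1^\tau,\sigma_2^\tau)}=e^{-h_s}\int p_1(z)^sp_2(z)^{1-s}e^{-g_s|z^\dagger u|^2}\,dz .$$

The product $p_1^sp_2^{1-s}$ is $e^{-f_s(A_1,A_2)}$ times the density of $\mathcal{CN}(0,B)$, where $B^{-1}=sA_1^{-1}+(1-s)A_2^{-1}$. Under this law, $|z^\dagger u|^2$ is exponentially distributed with mean $u^\dagger Bu$. We arrive at the exact formula

$$\chi_s(\sigma_1^\tau,\sigma_2^\tau)=f_s(A_1,A_2)+h_s+\ln\big(1+g_s\,u^\dagger Bu\big). \tag{14}$$

In the limit (7) we have $A_i,B\simeq N_BI$, $\lambda_i\simeq N_B$, and $\nu_i\simeq c^2\simeq N_S$. We estimate the three terms in turn.

1. By (10), $f_s(A_1,A_2)\simeq s(1-s)\Delta^2/2$.

2. By (8),
$$\nu_2-\nu_1=\frac{c^2(N_B+\tau)(\kappa_1-\kappa_2)}{\lambda_1\lambda_2}=O(N_S\Delta/N_B).$$
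So (13) and (10), with $a=N_S$, give $h_s=O(\Delta^2/N_B^2)$.

3. We have
$$u=\frac c{\lambda_1}\left(v_1-v_2+\frac{(N_B-N_S)(\kappa_1-\kappa_2)}{\lambda_2}\,v_2\right).$$
By (8), the last summand has norm $O(\kappa d)$. Hence $u^\dagger Bu\simeq N_Sd^2/N_B$. This tends to zero, so the logarithm in (14) is $\simeq g_sN_Sd^2/N_B$.

Adding the three terms gives, for both values of $\tau$,

$$\chi_s(\sigma_1^\tau,\sigma_2^\tau)=(1+o(1))\left(\frac{s(1-s)}2\Delta^2+g_s\frac{N_Sd^2}{N_B}\right)+o(\Delta^2).$$

For every $s$ we have $s(1-s)\le1/4$ and $g_s\le1$. At $s=1/2$ the first bound is attained, and by (13) the second is attained in the limit. With (6), this proves

$$\xi_Q^{12}\simeq\frac{\Delta^2}8+\frac{N_Sd^2}{N_B}. \tag{15}$$

### C. The factor of four

The term $\Delta^2/8$, common to (11) and (15), is the contribution of the thermal shadow. For target detection it reduces to the term $\kappa^2/8$ found in [5]. By (8) it is at most $\kappa d^2/2$, so it is negligible against $N_Sd^2/N_B$ when $\kappa=o(N_S/N_B)$. All estimates are uniform over pairs of targets, so we may take the minimum over pairs. We have proved the following.

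**Theorem.** *In the model (1), consider a finite library of at least two targets with distinct vectors $\sqrt{\kappa_i}\,C_i\in\mathbb C^n$, and let*

$$d_{\min}=\min_{i\ne j}\big\|\sqrt{\kappa_i}\,C_i-\sqrt{\kappa_j}\,C_j\big\|.$$

*If $N_S\to0$, $N_B\to\infty$ and $\max_i\kappa_i=o(N_S/N_B)$, then*

$$\xi_C=(1+o(1))\frac{N_Sd_{\min}^2}{4N_B},\qquad\xi_Q=(1+o(1))\frac{N_Sd_{\min}^2}{N_B},\qquad\frac{\xi_Q}{\xi_C}\to4 .$$

*The convergence is uniform in $n$ and in the library.*

The regime of [6] is $N_B\to\infty$, $N_S=O(e^{-N_B})$ and $\kappa_i=o(N_S/N_B)$. It satisfies these hypotheses, so the theorem contains Eqs. (27)–(29) of [6].

The condition on $\kappa$ cannot be weakened in general. Take two targets with fixed profiles and $\gamma=|C_1^\dagger C_2|^2<1$. In the limit (7), Eqs. (11) and (15) show that $\xi_Q/\xi_C\to4$ if and only if $\Delta^2=o(N_Sd^2/N_B)$. Since

$$\Delta^2=\kappa_1^2+\kappa_2^2-2\gamma\kappa_1\kappa_2\ge(1-\gamma)\kappa^2\quad\text{and}\quad d^2\le4\kappa,$$

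this forces $\kappa=o(N_S/N_B)$.

## V. Conclusion

For $N_S\to0$, $N_B\to\infty$ and $\kappa=o(N_S/N_B)$, the fourfold advantage of QI in classifying a finite target library follows from data processing and Gaussian integration. The proof also shows where the four comes from. Both probes produce the same signal-to-noise ratio $N_Sd^2/N_B$. In CI it appears as the shift of a classical Gaussian, with weight $s(1-s)\le1/4$. In QI it appears as the displacement of a nearly pure idler, with weight $g_{1/2}\to1$. The case $\tau=1$ shows that, in this regime, heterodyning the return modes preserves both exponents to leading order. We have not addressed how to implement the remaining measurement on the idlers.

## References

[1] S.-H. Tan, B. I. Erkmen, V. Giovannetti, S. Guha, S. Lloyd, L. Maccone, S. Pirandola, and J. H. Shapiro, "Quantum illumination with Gaussian states," Phys. Rev. Lett. 101, 253601 (2008).

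[2] Q. Zhuang, Z. Zhang, and J. H. Shapiro, "Optimum mixed-state discrimination for noisy entanglement-enhanced sensing," Phys. Rev. Lett. 118, 040801 (2017).

[3] H. Shi, B. Zhang, and Q. Zhuang, "Fulfilling entanglement's optimal advantage via converting correlation to coherence," arXiv:2207.06609 (2022).

[4] X. Zhao, Z. Zhang, and Q. Zhuang, "Quantum illumination networks," arXiv:2406.17178 (2024).

[5] T. J. Volkoff, "Not even 6 dB: Gaussian quantum illumination in thermal background," arXiv:2309.10071 (2023).

[6] A. Cox, Q. Zhuang, J. H. Shapiro, and S. Guha, "Quantum illumination advantage for classification among an arbitrary library of targets," arXiv:2408.13489 (2024).

[7] M. R. Grace and S. Guha, "Perturbation theory for quantum information," IEEE Information Theory Workshop, 500–505 (2022); arXiv:2106.05533.

[8] F. A. Berezin, "Covariant and contravariant symbols of operators," Math. USSR Izv. 6, 1117 (1972).

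[9] E. H. Lieb, "The classical limit of quantum spin systems," Commun. Math. Phys. 31, 327 (1973).

[10] M. Takeoka and M. M. Wilde, "Optimal estimation and discrimination of excess noise in thermal and amplifier channels," arXiv:1611.09165 (2016).

[11] K. Li, "Discriminating quantum states: The multiple Chernoff distance," Ann. Statist. 44, 1661–1679 (2016).

[12] H.-C. Cheng and P.-C. Liu, "Multiple quantum hypothesis testing: One-shot pairwise bounds and sharp asymptotics," arXiv:2606.06246 (2026).

[13] F. Hiai, "Quantum $f$-divergences in von Neumann algebras I. Standard $f$-divergences," J. Math. Phys. 59, 102202 (2018); arXiv:1805.02050.

[14] J. Calsamiglia, R. Muñoz-Tapia, Ll. Masanes, A. Acín, and E. Bagan, "The quantum Chernoff bound as a measure of distinguishability between density matrices: Application to qubit and Gaussian states," Phys. Rev. A 77, 032311 (2008).

[15] S. Pirandola and S. Lloyd, "Computable bounds for the discrimination of Gaussian states," Phys. Rev. A 78, 012331 (2008).
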